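# Round Complexity of Distributed Vector-valued Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Models with many outputs are often trained on data spread over $m$ machines, each holding $n$ examples. We determine, up to one factor of $\log m$, how many rounds of communication are needed to match the accuracy of centralized learning with a convex Lipschitz loss. Under Frobenius regularization, $O(\sqrt m)$ rounds suffice, without smoothness and with messages whose length is logarithmic in the output dimension. Conversely, $\Omega(\sqrt m/\log m)$ rounds are necessary in the worst case. This lower bound holds for i.i.d. data and arbitrary protocols with bounded messages. For general norms we show that round complexity is governed by the UMD property, that is, the unconditionality of martingale differences. For distributed optimization the characterization is exact up to absolute constants. It follows that $\ell_1$ and trace-norm regularization also need only $\widetilde O(\sqrt m)$ rounds.

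## 1 Introduction

Many prediction tasks call for a model with several outputs. Multi-class classification (MCC) and multi-label classification (MLC) keep one score per label, and the number $c$ of labels can be very large. Wu, Ledent, Lei and Kloft (2021) analyzed such tasks in a common framework. For a convex Lipschitz loss and a $\sigma$-strongly convex regularizer, they proved that $N$ examples give excess regularized risk $\widetilde O(1/(\sigma N))$, with only logarithmic dependence on $c$. They left two directions open: distributed learning, and regularizers such as the $\ell_1$ norm that are not strongly convex.

The first direction leads to a basic question (Shamir and Srebro, 2014). Suppose $m$ machines each hold $n$ independent examples. How many rounds of communication do they need to learn as well as one machine holding all $mn$ examples?

The existing answers have three limitations. First, the methods that need few rounds rely on smoothness, which excludes hinge-type losses. Without smoothness, the standard dimension-free methods use $m$ or $\sqrt{mn}$ rounds. Second, acceleration is mostly tied to Euclidean geometry, and it has been unclear which property of a norm allows it. Third, multi-round lower bounds for these problems restrict the algorithm, typically to linear spans of local gradients or to an oracle model.

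Our contributions are as follows.

1. We show that the optimal error of distributed convex optimization after $R$ rounds is of order $\beta_R/R$, where $\beta_R$ is an $R$-step UMD constant of the norm.

2. For i.i.d. data we obtain the excess risk $n^{-1/2}(\beta_R/R+m^{-1/2})$. With a strongly convex regularizer we obtain the fast rate $(\sigma n)^{-1}(\beta_R^2/R^2+1/m)$.

3. We prove lower bounds against all protocols, which match up to a factor $\log m$ in the number of rounds for UMD norms. One holds for every norm, even with messages exponentially long in the dimension. Another holds within the framework of Wu et al.

4. We apply these results to MCC and MLC with Frobenius, $\ell_1$ and trace-norm regularization. In the Euclidean case we also give an explicit algorithm.

## 2 Related Work

For centralized learning, Lei et al. (2019) and Wu et al. (2021) obtained a mild dependence on $c$ from Lipschitz continuity in the $\ell_\infty$ norm. High-probability stability bounds have since been sharpened by Klochkov and Zhivotovskiy (2021) and Nguyen-Cung and Nguyen (2026).

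In the distributed setting, one round of averaging can suffice under strong smoothness assumptions (Zhang et al., 2013; Lin and Zhou, 2018). Preconditioning and variance reduction need few rounds for smooth losses (Zhang and Xiao, 2015; Lee et al., 2017). For nonsmooth losses, one can pass an SGD or mirror-descent iterate through the machines in $m$ rounds (Acharya et al., 2019). One can also optimize the pooled Euclidean objective at rate $1/R$ (Arjevani and Shamir, 2015; Scaman et al., 2018). Sherman (2017) accelerated the solution of $\ell_1$–$\ell_\infty$ games by a method specific to that geometry.

The closest lower bounds are those of Arjevani and Shamir (2015), for a worst-case split of the data, and Lee et al. (2017), for randomly split smooth sums. Their multi-round bounds assume span conditions, and Woodworth et al. (2018) assume an oracle model. Unrestricted bounds are known for the total number of bits (Tsitsiklis and Luo, 1987), for a single round (Salehkaleybar et al., 2021), and for exact linear programming (Assadi et al., 2019). To our knowledge, no nearly tight multi-round bound for i.i.d. data was known against arbitrary protocols.

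We use several earlier ideas.

- Exchanging posterior expectations is the agreement protocol of Geanakoplos and Polemarchakis (1982), quantified by Aaronson (2005).
- We pass from priors to worst-case guarantees by minimax duality, as Bubeck et al. (2015) do.
- Wang et al. (2017) analyzed proximal steps through stability.
- Chains of constraints, and their direct sums, appear in the lower bounds cited above.
- Lemma A.4 is the pointer-jumping argument of Viola and Wigderson (2009), which we reprove with the parameters we need.

Martingale type governs online convex optimization (Srebro et al., 2011), and UMD governs a form of adaptive regret (Foster et al., 2017). We are not aware of an earlier link between UMD and communication rounds.

## 3 Problem Formulation and Results

### 3.1 Problem formulation

Let $(E,\|\cdot\|)$ be a nonzero finite-dimensional normed space. Let $\mathcal W\subset E$ be compact and convex, with $\|w\|\le\Lambda$ on $\mathcal W$. The loss $\ell:\mathcal W\times\mathcal Z\to\mathbb R$ is convex in its first argument. The regularizer $r:\mathcal W\to\mathbb R$ is convex and continuous, and may be zero. These objects form a *problem*, which is known to all machines.

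Machine $j\in[m]$ holds a sample $S_j$ of $n$ examples. Except in Theorem 1, all examples are drawn independently from an unknown distribution $\rho$ under which the loss is integrable. Write

$$
\ell_j(w)=\frac1n\sum_{z\in S_j}\ell(w;z),\qquad F_S=\frac1m\sum_{j=1}^m\ell_j+r,\qquad F(w)=\mathbb E_{Z\sim\rho}\,\ell(w;Z)+r(w).
$$

The notation $\lesssim$ and $\gtrsim$ hides absolute constants.

**Definition 1 (Protocol).** An $(R,B)$-protocol has $R$ rounds. In each round, every machine simultaneously broadcasts $B$ bits. These bits may be any function of its sample, the messages of earlier rounds, and shared randomness. The output $\hat w\in\mathcal W$ is a function of all messages and the shared randomness.

**Assumption 1 (Lipschitz continuity).** There is a norm $\|\cdot\|_0\le\|\cdot\|$ such that $|\ell(w;z)-\ell(w';z)|\le G\|w-w'\|_0$ for all $w,w',z$.

Let $B(\eta)$ be the number of bits needed to index a smallest cover of $\mathcal W$ by $\|\cdot\|_0$-balls of radius $\eta$. We always have $B(\eta)\lesssim \dim E\cdot\log(2+\Lambda/\eta)$, the length of one rounded model.

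In *vector-valued learning*, $E=\mathbb R^{d\times c}$, the inputs satisfy $\|x\|_2\le\kappa$, and $\ell(w;(x,y))=\psi(w^\top x,y)$. Here $\psi(\cdot,y)$ is convex and $L$-Lipschitz in the $\ell_\infty$ norm. If $\|\cdot\|$ dominates the Frobenius norm, Assumption 1 holds with $G=L\kappa$ and with $\|w\|_0$ the largest Euclidean norm of a column. At most $\Lambda^2/\eta^2$ columns have norm above $\eta$. Rounding these and replacing the others by zero shows that, for $\eta\le\Lambda$,

$$
B(\eta)\lesssim \frac{\Lambda^2}{\eta^2}\Big(\log(2c)+d\log\frac{3\Lambda}{\eta}\Big).\tag{1}
$$

Our second assumption concerns the norm only. It does not require $r$ to be strongly convex.

**Assumption 2.** There is a function $\Phi:E\to\mathbb R$ that is $1$-strongly convex with respect to $\|\cdot\|$ and satisfies $0\le\Phi(w)\le\tau^2\|w\|^2/2$, where $\tau\ge1$.

For a random vector $Y$, let $\|Y\|_{L_2}=(\mathbb E\|Y\|^2)^{1/2}$.

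**Definition 2 (UMD constants).** For a nonzero normed space $X$, let $\beta_R(X)$ be the least constant such that

$$
\Big\|\sum_{t=1}^R(Y_{2t-1}-Y_{2t-2})\Big\|_{L_2}\le\beta_R(X)\,\|Y_{2R}-Y_0\|_{L_2}
$$

for every $X$-valued martingale $Y_0,\dots,Y_{2R}$ on a finite probability space.

These constants are nondecreasing in $R$, and $1\le\beta_R\le2R$. They are bounded exactly when $X$ has the UMD property, because any sign pattern can be made alternating by inserting zero increments.

Euclidean norms have $\tau=\beta_R=1$. For $1<p\le2$, the $\ell_p$, $\ell_{2,p}$ and Schatten-$p$ norms have $\tau^2,\beta_R\lesssim1/(p-1)$ (Kakade et al., 2012; Hytönen et al., 2016, Chapter 4; Randrianantoanina, 2002). Taking $p=1+1/\log D$ gives

$$
\tau^2,\ \beta_R\lesssim\log D\tag{2}
$$

for the $\ell_1$ and trace norms in dimension $D\ge3$.

An *$X$-space* is a finite $\ell_2$-sum of copies of a finite-dimensional subspace of $X$. Its constant $\beta_R$ is at most that of $X$, and it inherits Assumption 2 from $X$ with the same $\tau$. The $\mathbb R$-spaces are the Euclidean spaces.

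### 3.2 Main Results

Our first result concerns the optimization error when the data are split arbitrarily. All proofs are in the Appendix.

**Theorem 1 (Round complexity of optimization).**

*(a) Under Assumption 1, there is an $(R,B(\Lambda/R))$-protocol such that, for all samples $S_1,\dots,S_m$,*

$$
\mathbb EF_S(\hat w)-\min F_S\le 7G\Lambda\,\frac{\beta_R(E)}R .
$$

*(b) Let $X$ be a nonzero normed space, $R\ge1$, $B\ge2$ and $G,\Lambda>0$. There is a problem on an $X$-space, with $r=0$ and satisfying Assumption 1, for which every two-machine $(R,B)$-protocol has*

$$
\mathbb EF_S(\hat w)-\min F_S\gtrsim G\Lambda\,\frac{\beta_R(X)}R
$$

*on some pair of samples of size one. For fixed $X$ and $R$, the dimension is $O(\log B)$.*

**Remark 1.** The optimal rate over $X$-spaces is therefore $\Theta(\beta_R(X)/R)$. Messages of the length of one model attain it, and exponentially long messages do not improve it. In particular, the rate $O(1/R)$ is attainable if and only if $X$ is UMD. Part (a) needs no strongly convex function at all.

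We next use the fact that the machines sample from a common distribution.

**Theorem 2 (Regularized risk bounds).** *Let Assumptions 1 and 2 hold, let $R\ge2$, and write $\beta_R=\beta_R(E)$.*

*(a) There is an $(R,B(\Lambda/\sqrt{mn}))$-protocol such that, for every $\rho$,*

$$
\mathbb EF(\hat w)-\min F\le\frac{8G\Lambda\tau}{\sqrt n}\Big(\frac{\beta_R}R+\frac{\tau}{\sqrt m}\Big).
$$

*(b) If $r$ is $\sigma$-strongly convex, there is an $(R,B(G/(\sigma mn)))$-protocol such that, for every $\rho$,*

$$
\mathbb EF(\hat w)-\min F\lesssim\frac{G^2\tau^2}{\sigma n}\Big(\frac{\beta_R^2}{R^2}+\frac{\tau^2}{m}\Big).
$$

The terms $G\Lambda/\sqrt{mn}$ and $G^2/(\sigma mn)$ are the classical minimax rates for centralized learning. The next theorem shows that the term involving $R$ is also unavoidable.

**Theorem 3 (Lower bound for every norm).** *Let $X$ be a nonzero normed space, $m,n,R\ge1$, $B\ge2$ and $G,\Lambda>0$. There is a problem on an $X$-space, with $r=0$ and satisfying Assumption 1, for which every $(R,B)$-protocol has*

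$$
\mathbb EF(\hat w)-\min F\gtrsim\frac{G\Lambda}{\sqrt n}\cdot\frac{\beta_R(X)}{R\,\min\{n,\log(2m)\}}
$$

*for some $\rho$. For fixed $X,m,n,R$, the dimension is $O(\log B)$. For $X=\mathbb R$, it is polynomial in $n$, $R$, $\log m$ and $\log B$.*

**Remark 2.** In Euclidean space, reaching the centralized rate thus takes between $\Omega(\sqrt m/\log m)$ and $O(\sqrt m)$ rounds. More generally, let $X$ satisfy Assumption 2. By Theorem 2, and by Theorem 3 with $n=1$, the centralized rate is attainable on $X$-spaces in $O(\sqrt m)$ rounds with messages of polynomial length *if and only if $X$ is UMD*. Note that uniform convexity does not imply UMD (Bourgain, 1983).

The losses in Theorem 3 are Lipschitz only in the norm of $E$. Assuming $\ell_\infty$-Lipschitz continuity and a strongly convex regularizer does not remove the obstruction.

**Theorem 4 (Lower bound for vector-valued learning).** *Let $T=(R+1)\lceil\log_2(16mR)\rceil$ and suppose $T\le n$. For all $B\ge1$ and $L,\kappa,\sigma>0$, there is a vector-valued learning problem with $r(w)=\frac\sigma2\|w\|_F^2$, $\Lambda=L\kappa/\sigma$, $d\le n$ and $\log c\lesssim T\log(mBT)$, for which every $(R,B)$-protocol has*

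$$
\mathbb EF(\hat w)-\min F\ge\frac{L^2\kappa^2}{192\,\sigma nT^2}
$$

*for some $\rho$.*

**Remark 3.** By (1), Theorem 2(b) needs only $\mathrm{poly}(m,n,d)\cdot\log(2c)$ bits per message. Theorem 4 applies to every protocol whose message length is polynomial in $m,n,d$ and $\log c$. For such protocols, with $2\le R\le m$ and $T\le n$, the minimax excess risk is

$$
\frac{L^2\kappa^2}{\sigma n}\Big(\frac1m+\frac1{R^2}\Big),
$$

up to a factor $\log^2m$ in the second term. In particular, no one-round scheme improves on a single machine by more than a factor $O(\log^2 m)$ in the worst case.

The protocols above come from a minimax argument and are not claimed to be computationally efficient. In the Euclidean case there is an explicit method: accelerated SGD on the expected Moreau envelope of the local objectives.

**Proposition 5 (An explicit algorithm).** *Let $E$ be Euclidean, let Assumption 1 hold, and let $m,R\ge2$. There is an $R$-round algorithm with*

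$$
\mathbb EF(\hat w)-\min F\lesssim\frac{G\Lambda}{\sqrt n}\Big(\frac1R+\frac1{\sqrt m}\Big),
$$

*in which each machine computes at most one proximal step on its own sample and sends the resulting vector.*

**Table 1.** Rounds needed for error $O(1/\sqrt{mn})$ with convex Lipschitz losses, for a fixed geometry.

| Rounds | Geometry | Data split | Method | Reference |
|---|---|---|---|---|
| $\Theta(\sqrt{mn})$ | Euclidean | worst case | span methods, optimization error | Arjevani and Shamir (2015) |
| $O(m)$ | Assumption 2 | i.i.d. | sequential mirror descent | standard; see Acharya et al. (2019) |
| $O(\sqrt m)$ | Assumption 2, UMD | i.i.d. | Theorem 2 | This work |
| $\Omega(\sqrt m/\log m)$ | any $X$ | i.i.d. | all protocols, Theorem 3 | This work |

## 4 Applications

### 4.1 Multi-class classification

**Example 1 (Multi-class SVM).** Let $\psi(h,y)=\max_{k\ne y}(1+h_k-h_y)_+$ and $r(w)=\frac\sigma2\|w\|_F^2$. Then $L=2$, and the minimizer of $F$ lies in the Frobenius ball of radius $2\kappa/\sigma$, which we take as $\mathcal W$. Theorem 2(b) gives expected excess risk $O(\kappa^2/(\sigma mn))$ after $O(\sqrt m)$ rounds. Neither quantity depends on $c$ or $d$.

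**Example 2 (Sparse models).** Keep the same loss, and let $\|x\|_\infty\le\kappa$. Let $\mathcal W$ be the entrywise $\ell_1$ ball of radius $\Lambda$, and let $r$ be any nonnegative multiple of the $\ell_1$ norm. Assumption 1 holds in this norm with $G=2\kappa$. By (2) and Theorem 2(a), $O(\sqrt{m\log(cd)})$ rounds give excess risk $O(\kappa\Lambda\log(cd)/\sqrt{mn})$.

### 4.2 Multi-label classification

**Example 3 (Low-rank models).** For $y\in\{\pm1\}^c$, consider the subset loss $\psi(h,y)=\max_k(1-y_kh_k)_+$, which has $L=1$. Let $\mathcal W$ be the trace-norm ball of radius $\Lambda$. The bounds of Example 2 hold again, and by (1) the message length is logarithmic in $c$.

**Example 4 (Label implications).** Let $y$ be a set of pairs $(k,k')$, each stating that label $k$ implies label $k'$. Let $\psi(h,y)=\frac12\max_{(k,k')\in y}(h_k-h_{k'})_+$. Theorem 2(b) applies with $L=1$. The hard problem in Theorem 4 uses this loss with one score held fixed, so here the number of rounds is nearly optimal.

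## 5 Conclusion

We have shown that UMD constants characterize the round complexity of distributed convex optimization. For learning from i.i.d. data in the common geometries, about $\sqrt m$ rounds suffice, and this cannot be improved in general.

Three questions remain open. The first is whether the factor $\log m$ can be removed from the lower bounds. The second is whether the protocols for general UMD norms can be made efficient. The third concerns simpler losses: our hard problems have examples with long descriptions, and Theorem 4 takes $c$ exponential in $\widetilde O(R)$. We do not know whether the same lower bound holds for scalar linear models.

## Appendix A. Proofs

### A.1 Proof of Theorem 1(a)

Fix $\eta>0$ and a smallest cover of $\mathcal W$ by closed $\|\cdot\|_0$-balls of radius $\eta$. To *announce* $u\in\mathcal W$ is to broadcast the index of the first ball containing $u$. To *round* $u$ is to replace it by a fixed minimizer of $r$ on the intersection of that ball with $\mathcal W$. Rounding increases $F$ and $F_S$ by at most $2G\eta$.

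**Reduction to a known prior.** This reduction is also used for Theorem 2. By the Arzelà–Ascoli theorem, $\mathcal Z$ has a finite subset such that every loss $\ell(\cdot;z)$ is, up to an additive constant, uniformly within $G\eta/2$ of a loss from that subset. Replacing each example by its representative costs at most $G\eta$ in the final error. So we may assume that $\mathcal Z$ is finite. There are then finitely many deterministic $(R,B(\eta))$-protocols with rounded output.

Call the unknown object an *instance*: it is $(S_1,\dots,S_m)$ in Theorem 1 and $\rho$ in Theorem 2. Suppose that, for every finitely supported prior on instances, some deterministic protocol has mean error at most $e$. By the minimax theorem, for each finite set of instances some mixture of protocols has error at most $e$ on all of them. The mixtures form a compact simplex, so one mixture works for every instance. Shared randomness implements it.

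We therefore fix a finitely supported prior. The probability space is now finite, and a minimizer $w^*$ of the objective is a random variable.

**Lemma A.1.** *Let $\mathcal T_0\subset\dots\subset\mathcal T_s$ be $\sigma$-fields. Suppose that machine $j$ announces $u_t=\mathbb E[w^*\mid\mathcal T_{t-1},S_j]$ for $t\in[s]$, and that this message is $\mathcal T_t$-measurable. Put $p_t=\mathbb E[w^*\mid\mathcal T_t]$ and $\bar p=\frac1s\sum_{t=1}^sp_{t-1}$. Then there is a random $\bar v\in\mathcal W$ with*

$$
\mathbb E\ell_j(\bar v)\le\mathbb E\ell_j(w^*)+2G\eta,\qquad \mathbb Er(\bar v)\le\mathbb Er(w^*),\qquad \|\bar v-\bar p\|_{L_2}\le\frac{\beta_s}{s}\|p_s-p_0\|_{L_2}.
$$

*Proof.* Let $v_t$ be the conditional expectation of $w^*$ given $\mathcal T_{t-1}$ and the $t$-th message of machine $j$. It is also the conditional expectation of $u_t$, so it lies in the announced ball. Hence $\|v_t-u_t\|_0\le2\eta$.

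The function $\ell_j$ is determined by $S_j$, so Jensen's inequality gives $\mathbb E\ell_j(u_t)\le\mathbb E\ell_j(w^*)$. It also gives $\mathbb Er(v_t)\le\mathbb Er(w^*)$. By convexity, the first two claims hold for $\bar v=\frac1s\sum_tv_t$.

The sequence $p_0,v_1,p_1,\dots,v_s,p_s$ is a martingale, and its odd increments sum to $s(\bar v-\bar p)$. Definition 2 gives the third claim. ∎

*Proof of Theorem 1(a).* Let $\mathcal T_t$ be generated by all messages of the first $t$ rounds. Every machine announces as in Lemma A.1, with $s=R$. Since $\|p_R-p_0\|\le2\Lambda$, for every $j$ we have

$$
\mathbb E\ell_j(\bar p)\le\mathbb E\ell_j(w^*)+2G\eta+2G\Lambda\beta_R/R .
$$

Also $\mathbb Er(\bar p)\le\mathbb Er(w^*)$ by Jensen's inequality. Output the rounding of $\bar p$. Including the cost of the reduction, the error is at most $2G\Lambda\beta_R/R+5G\eta$. Take $\eta=\Lambda/R$. ∎

### A.2 Proof of Theorem 2

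We need the standard stability bound of Bousquet and Elisseeff (2002).

**Lemma A.2.** *Let $\theta$ be a fixed continuous $\lambda$-strongly convex function, and let $w$ minimize $\ell_j+\theta$ on $\mathcal W$. Replacing one example moves $w$ by at most $2G/(\lambda n)$. Moreover,*

$$
\mathbb EF(w)\le\mathbb E[\ell_j(w)+r(w)]+\frac{2G^2}{\lambda n}.
$$

*Proof.* Let $w'$ be the minimizer after the replacement. Adding the strong convexity inequalities at the two minimizers gives $\lambda\|w-w'\|^2\le\frac{2G}n\|w-w'\|$. The second claim follows by exchanging a training example with an independent test example. ∎

Fix a prior as in Section A.1. We run the protocol of Lemma A.1 with one change: each machine ignores all machines with larger index.

**Lemma A.3.** *Suppose earlier messages determine a point $w_0$ with $\|w^*-w_0\|_{L_2}\le\Delta$, where $\Delta>0$. Using $k$ machines that have not yet spoken and $s+1$ further rounds, one can output a rounded $\hat w$ with*

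$$
\mathbb E[F(\hat w)-F(w^*)]\le\frac{2G\tau\Delta}{\sqrt n}\Big(\frac{2\beta_s}s+\frac\tau{\sqrt k}\Big)+4G\eta .
$$

*Proof.* Number these machines $1,\dots,k$. Let $\mathcal T_{t,j}$ be generated by the earlier messages and by the messages of machines $1,\dots,j$ in the new rounds $1,\dots,t$. In round $t\le s$, machine $j$ announces $\mathbb E[w^*\mid\mathcal T_{t-1,j},S_j]$. For $0\le j\le k$, put

$$
p_{t,j}=\mathbb E[w^*\mid\mathcal T_{t,j}],\qquad \bar p_j=\frac1s\sum_{t=1}^sp_{t-1,j}.
$$

By induction on $t$, the messages of machines $1,\dots,j-1$ do not involve $S_j$. Thus $\bar p_{j-1}$ is independent of $S_j$ given $\rho$.

First fix $j$. Jensen's inequality gives $\|p_{t,j}-w_0\|_{L_2}\le\Delta$. Also $\mathbb E[\ell_j(w^*)+r(w^*)]=\mathbb EF(w^*)$, because $w^*$ depends only on $\rho$. So Lemma A.1 provides $\bar v_j\in\mathcal W$ with

$$
\mathbb E[\ell_j(\bar v_j)+r(\bar v_j)]\le\mathbb EF(w^*)+2G\eta,\qquad\|\bar v_j-\bar p_j\|_{L_2}\le\frac{2\beta_s\Delta}s.\tag{3}
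$$

Next fix $t$. The sequence $(p_{t,j})_j$ is a martingale, so strong convexity gives

$$
\mathbb E\Phi(p_{t,j}-w_0)\ge\mathbb E\Phi(p_{t,j-1}-w_0)+\tfrac12\|p_{t,j}-p_{t,j-1}\|_{L_2}^2 .
$$

Summing over $j$ yields $\sum_j\|p_{t,j}-p_{t,j-1}\|_{L_2}^2\le\tau^2\Delta^2$. By convexity the same bound holds for the averages $\bar p_j$. Hence some index $j$, depending only on the prior, has $\|\bar p_j-\bar p_{j-1}\|_{L_2}\le\tau\Delta/\sqrt k$. For this $j$,

$$
\|\bar v_j-\bar p_{j-1}\|_{L_2}\le\delta:=\Delta\Big(\frac{2\beta_s}s+\frac\tau{\sqrt k}\Big).
$$

In the last round, machine $j$ announces the minimizer $w'$ of $\ell_j(w)+r(w)+\lambda\Phi(w-\bar p_{j-1})$ on $\mathcal W$. Apply Lemma A.2 conditionally on $\rho$ and $\bar p_{j-1}$, and compare $w'$ with $\bar v_j$. Using (3) and $0\le\Phi\le\tau^2\|\cdot\|^2/2$, we get

$$
\mathbb EF(w')\le\mathbb EF(w^*)+2G\eta+\frac{\lambda\tau^2\delta^2}2+\frac{2G^2}{\lambda n}.
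$$

Take $\lambda=2G/(\tau\delta\sqrt n)$ and output the rounding of $w'$. ∎

*Proof of Theorem 2.* For (a), apply Lemma A.3 with $w_0=0$, $\Delta=\Lambda$, $k=m$, $s=R-1\ge R/2$ and $\eta=\Lambda/\sqrt{mn}$. Then add the cost $G\eta$ of the reduction.

For (b), put $\eta=G/(\sigma mn)$ and $U=G^2\tau^2/(\sigma n)$. Let $I$ be the largest positive integer with $2^{I+2}\beta_R\le R$ and $4^{I+1}\tau^2\le m$. If there is none, let $I=0$. Then

$$
4^{-I}\le64\beta_R^2/R^2+16\tau^2/m\qquad\text{and}\qquad G\eta\le U4^{-I}.
$$

We run phases $0,\dots,I$ on disjoint sets of machines. Let $e_i$ be the mean excess risk after phase $i$. In phase $0$, one machine announces the minimizer of $\ell_j+r$. Lemma A.2 gives $e_0\le2G^2/(\sigma n)+2G\eta\le4U$.

Phase $i\ge1$ applies Lemma A.3 to the previous output, with $s=\lceil2^i\beta_R\rceil$ and $k=\lceil4^i\tau^2\rceil$. It uses at most $2^{i+1}\beta_R$ rounds and $2\cdot4^i\tau^2$ machines, so all phases fit within the budget. Suppose $e_{i-1}\le300U4^{-(i-1)}$. By strong convexity we may take $\Delta^2=600U4^{-(i-1)}/\sigma$, and then

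$$
e_i\le(12\sqrt{600}+4)\,U4^{-i}\le300\,U4^{-i}.
$$

Thus $e_I\le300U4^{-I}$. Adding the cost $G\eta$ of the reduction proves (b). ∎

### A.3 Proofs of Theorem 3 and Theorem 1(b)

We first show that a protocol cannot find the end of a long chain of pointers. We then encode such a chain in a convex problem.

Consider the tree of depth $T$ whose nodes are the prefixes of words in $[M]^{T-1}\times[A]$. The *table* $\pi_t$ of level $t$ selects one child of every node at depth $t-1$. All selections are uniform and independent. Following the tables from a node leads to a leaf, whose last letter we call the *answer* of that node.

**Lemma A.4 (after Viola and Wigderson, 2009).** *Speakers $1,\dots,T$ speak once each, in order. Speaker $t$ sees the earlier messages and all tables except $\pi_t$. Speakers $t<T$ send $B'\ge1$ bits, and speaker $T$ guesses the answer of the root. If $M\ge AB'T^2$, the guess is correct with probability at most $6/A$.*

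*Proof.* Let $\alpha_t$ be the least number with the following property. Take any $a\ge1$, any $a$ distinct nodes at depth $t-1$, and any protocol for speakers $t,\dots,T$ on the tables $\pi_t,\dots,\pi_T$ with $aB'$-bit messages. Then all $a$ answers are guessed with probability at most $\alpha_t^a$. Randomization does not change this number. Since speaker $T$ does not see $\pi_T$, we have $\alpha_T=1/A$.

Let $t<T$, and take such a deterministic protocol with success probability $P$. Run it $D=B'T$ times, with independent copies of $\pi_t$ and the same deeper tables. By Jensen's inequality, all runs succeed with probability at least $P^D$. Speaker $t$ sends the same message in every run. Hence we can replace that message by a fixed string so that all runs still succeed with probability at least $2^{-aB'}P^D$.

Now condition on the copies of $\pi_t$. They select $aD$ nodes at depth $t$. Let $J$ be the number of these that repeat an earlier one. The runs together form a protocol for speakers $t+1,\dots,T$ with $aDB'$-bit messages. Add $J$ further nodes at depth $t$, which is possible since $M\ge D$, and guess their answers at random. This shows that the conditional success probability of the runs is at most $A^J\alpha_{t+1}^{aD}$.

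Given the earlier selections, each selected node is a repeat with probability at most $D/M$. So

$$
\mathbb EA^J\le(1+AD/M)^{aD}\le e^{aD/T}.
$$

Therefore $2^{-aB'}P^D\le e^{aD/T}\alpha_{t+1}^{aD}$, which gives $\alpha_t\le(2e)^{1/T}\alpha_{t+1}$. It follows that $\alpha_1\le2e/A<6/A$. ∎

**The hard distributions.** Fix positive integers $q,d,k$, and put

$$
T=q(R+1),\qquad A=96k,\qquad M=AmBT^2.
$$

Cut the levels into $R+1$ *windows* of $q$ consecutive levels. Give each level a *type* in $[Q]$, with distinct types inside each window. For each *block* $b\in[d]$, draw independent tables, and let $\omega_b$ be the leaf they lead to from the root.

An example consists of a pair $(b,i)$ together with all tables of type $i$ in block $b$. The distribution $\rho$ is uniform on these $dQ$ examples. We bound the error on average over the tables, which yields one bad $\rho$.

Call block $b$ *split* if every machine lacks at least one table of block $b$ in each of the first $R$ windows. If $dQ\ge2n$, a given machine holds $q$ given distinct examples with probability at most

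$$
(n/(dQ))^q\le2^{-q}.\tag{4}
$$

**Lemma A.5.** *Suppose the messages and shared randomness of an $(R,B)$-protocol determine a list $\mathcal L$ of at most $k$ leaves. Then $\Pr(b\text{ is split and }\omega_b\in\mathcal L)\le1/16$.*

*Proof.* Condition on the shared randomness, the block and type of every sampled example, and the tables of the other blocks. These are independent of the tables of block $b$. Suppose $b$ is split.

We simulate the protocol with the speakers of Lemma A.4. For each round $u$ and each machine, choose a level $t$ in window $u$ whose table the machine lacks. Speaker $t$ sends that machine's round-$u$ message. This is possible because all messages of earlier rounds were sent in earlier windows. Each speaker sends at most $mB$ bits.

Speaker $T$ outputs the last letter of a random member of $\mathcal L$, or any letter if the list is empty. Lemma A.4 bounds the conditional probability that $\omega_b\in\mathcal L$ by $6k/A=1/16$. ∎

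The next lemma turns a large UMD constant into a correlation that oscillates along a filtration.

**Lemma A.6.** *Let $\epsilon=\beta_R(X)/(16R)$. There are a finite-dimensional subspace $X_0\subset X$, a filtration $\mathcal G_0\subset\dots\subset\mathcal G_{2R+2}$ on a finite probability space, and $\mathcal G_{2R+2}$-measurable random vectors $p\in X_0$ and $g\in X_0^*$ with $\|p\|_{L_2},\|g\|_{L_2}\le1$, such that*

$$
H_l:=\mathbb E\big\langle g,\mathbb E[p\mid\mathcal G_l]\big\rangle
$$

*equals $0$ for even $l$ and is at least $\epsilon$ for odd $l$.*

*Proof.* Choose a martingale $(Y_l,\mathcal F_l)_{l\le2R}$ with $Y_0=0$ and $\|Y_{2R}\|_{L_2}=1$, whose odd increments have a sum of norm at least $\beta_R(X)/2$. Let $X_0$ be the span of its values. By duality, there is an $\mathcal F_{2R}$-measurable $g'$ with $\|g'\|_{L_2}\le1$ such that the numbers $\delta_l=\mathbb E\langle g',Y_l-Y_{l-1}\rangle$ satisfy $\sum_l|\delta_l|\ge8R\epsilon$. Put $n_l=\lfloor|\delta_l|/(2\epsilon)\rfloor$. Then $\sum_ln_l\ge4R-2R\ge R+1$.

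Adjoin an independent uniform sign $\xi$ and an independent variable $\theta$, uniform on a finite set whose size is divisible by every nonzero $n_l$. Let $p=Y_{2R}$ and $g=\xi g'$. A *schedule* is a function $\nu(\xi,\theta)\in\{0,\dots,2R\}$. It defines the $\sigma$-field that reveals $(\xi,\theta)$ and $\mathcal F_{\nu(\xi,\theta)}$. For this $\sigma$-field, the quantity in the lemma is

$$
H(\nu)=\mathbb E\Big[\xi\sum_{l\le\nu(\xi,\theta)}\delta_l\Big].
$$

It vanishes whenever $\nu$ does not depend on $\xi$.

For $l=1,\dots,2R$ in turn, we raise the constant schedule $l-1$ to the constant schedule $l$. If $n_l=0$, we do this at once. Otherwise, split the values of $\theta$ into $n_l$ equal groups and treat them one after another. On each group, first raise $\nu$ for $\xi=\operatorname{sign}\delta_l$, which gives $H=|\delta_l|/(2n_l)\ge\epsilon$. Then raise it for the other sign, which returns $H$ to $0$.

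The resulting increasing chain of $\sigma$-fields contains at least $R+1$ oscillations. Take an alternating subchain of length $2R+3$ that ends with its last member. ∎

*Proof of Theorem 3.* Put

$$
q=Q=\min\{n+1,\lceil\log_2(16m)\rceil\},\qquad d=\lceil2n/q\rceil,\qquad k=128.
$$

Level $t$ has the type $i\in[q]$ with $i\equiv t\pmod q$. A block is split unless some machine holds all of its $q$ examples. This is impossible if $q=n+1$. Otherwise it has probability at most $m2^{-q}\le1/16$, by (4).

*Step 1: vectors attached to the leaves.* Take $X_0$, $(\mathcal G_l)$, $p$, $g$ and $\epsilon\le1/8$ from Lemma A.6. For $i\in[q]$ and $0\le t\le T$, let $l_i(t)$ be the number of type-$i$ levels up to $t$, plus the number of type-$i$ levels up to $\min\{t+1,T\}$. Then $l_i$ is nondecreasing and $l_i(T)=2R+2$. Put $H^i(t)=H_{l_i(t)}$. By Lemma A.6,

$$
H^i(t)\ge\epsilon\ \text{ if }t<T\text{ and level }t+1\text{ has type }i,\qquad H^i(t)=0\ \text{ otherwise}.\tag{5}
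$$

For each $i\in[q]$, label the tree at random. The root receives an atom of $\mathcal G_{l_i(0)}$, drawn with its probability. Each node at depth $t\ge1$ independently receives an atom of $\mathcal G_{l_i(t)}$, drawn conditionally on its parent's atom. Each leaf thus receives values of $p$ and $g$. If two leaves have a longest common prefix of length $t$, their values are conditionally independent given the label of that prefix. The pairing of $g$ at one leaf with $p$ at the other therefore has mean $H^i(t)$.

For $i=0$, fix unit vectors $x_0\in X_0$ and $x_0^*\in X_0^*$ with $\langle x_0^*,x_0\rangle=1$. Give each leaf the pair $\pm(x_0,x_0^*)$, with independent signs. The corresponding means are $H^0(t)=0$ for $t<T$ and $H^0(T)=1$.

Take $K$ independent copies of each labeling. This gives vectors $p^i_\omega$ in the space $E_0=X_0^K$, with norm $(\frac1K\sum_a\|v_a\|^2)^{1/2}$, and functionals $g^i_\omega\in E_0^*$ under the averaged pairing. Let $\zeta=\epsilon/(12q)\le1/192$, and let $|\omega\wedge\omega'|$ be the length of the longest common prefix. By Hoeffding's inequality and a union bound, we can fix the copies so that

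$$
\big|\langle g^i_\omega,p^i_{\omega'}\rangle-H^i(|\omega\wedge\omega'|)\big|\le\zeta,\qquad\|p^i_\omega\|\le2,\qquad\|g^i_\omega\|_*\le2\tag{6}
$$

for all $0\le i\le q$ and all leaves $\omega,\omega'$.

It suffices to take $K=O(\zeta^{-2}T\log M)$, with a constant depending only on the largest norms attained by $p$ and $g$. For $X=\mathbb R$ we can use a martingale with a single $\pm1$ increment, so this constant is absolute. This will give the claims about the dimension.

*Step 2: the problem.* Let $E$ be the $\ell_2$-sum of $d(q+1)$ copies of $E_0$, and write $w=(w_b^i)$ with $b\in[d]$ and $0\le i\le q$. Let $\mathcal W$ consist of the points with $\|w^i_b\|\le2$ for all $b,i$. Its radius is $2\sqrt{d(q+1)}\le2\sqrt{6n}$.

Let $\mathcal C_{b,i}$ be the set of leaves whose paths obey all type-$i$ tables of block $b$. The example $(b,i)$ determines this set, and $\omega_b\in\mathcal C_{b,i}$. The loss of this example is

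$$
\max_{\omega\in\mathcal C_{b,i}}\langle g^i_\omega,w^i_b\rangle\;+\;\frac1q\max_{\text{all }\omega}\Big(-\sum_{i'=1}^q\langle g^{i'}_\omega,w^{i'}_b\rangle-\epsilon\langle g^0_\omega,w^0_b\rangle\Big).\tag{7}
$$

It is convex, and by (6) it is $4$-Lipschitz.

*Step 3: a good model exists.* Set $w^i_b=p^i_{\omega_b}$. A leaf of $\mathcal C_{b,i}$ cannot first differ from $\omega_b$ at a level of type $i$. By (5) and (6), the first maximum in (7) is therefore at most $\zeta$.

For every $t\le T$ we have $\sum_{i=1}^qH^i(t)+\epsilon H^0(t)\ge\epsilon$. So the second maximum is at most $-\epsilon+(q+1)\zeta$. Hence

$$
\min F\le-\frac\epsilon q+3\zeta=-\frac{3\epsilon}{4q}.
$$

*Step 4: no protocol finds one.* Choose $\omega=\omega_b$ in both maxima of (7), and average over the examples. The terms with $i\ge1$ cancel, leaving

$$
F(\hat w)\ge-\frac{\epsilon}{qd}\sum_{b=1}^d\langle g^0_{\omega_b},\hat w^0_b\rangle .
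$$

Let $\mathcal L_b$ be the set of leaves with $\langle g^0_\omega,\hat w^0_b\rangle>1/4$, and let $a=|\mathcal L_b|$. Each $g^0_\omega$ is a sign vector times $x_0^*$, so (6) gives

$$
\frac a4\le2\Big\|\sum_{\omega\in\mathcal L_b}g^0_\omega\Big\|_*\le2\sqrt{a+a^2\zeta}.
$$

Thus $a\le128$. By Lemma A.5, $\Pr(\omega_b\in\mathcal L_b)\le\frac1{16}+\frac1{16}=\frac18$. Since $\langle g^0_\omega,\hat w_b^0\rangle\le2$ always, we get $\mathbb E\langle g^0_{\omega_b},\hat w^0_b\rangle\le\frac12$. Hence $\mathbb EF(\hat w)\ge-\epsilon/(2q)$.

The mean excess risk is therefore at least $\epsilon/(4q)$. Rescaling to Lipschitz constant $G$ and radius $\Lambda$ multiplies it by at least $G\Lambda/(8\sqrt{6n})$. Since $q\lesssim\min\{n,\log(2m)\}$, the theorem follows. ∎

*Proof of Theorem 1(b).* Use the same construction with $m=q=2$ and $n=d=1$, and give the example of type $j$ to machine $j$. The block is always split, and $F_S=F$. Lemma A.5 and Steps 1–4 apply without change. ∎

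### A.4 Proof of Theorem 4

By scaling, we may assume $L=\kappa=1$. Use the hard distributions of Section A.3 with

$$
q=\lceil\log_2(16mR)\rceil,\qquad Q=T,\qquad d=\lceil2n/T\rceil,\qquad k=16T,
$$

so that each level has its own type. By (4), a block fails to be split with probability at most $mR2^{-q}\le1/16$. Also $dT\le3n$.

The outputs are indexed by the non-root nodes of the tree, so $\log c\lesssim T\log(mBT)$. The example $(b,t)$ has input $x=e_b\in\mathbb R^d$. Its label $y$ is the table $\pi_t$ of block $b$. Put $\gamma=1/(8\sigma dT^2)$ and

$$
\psi(h,y)=\tfrac12\max_{v\text{ at depth }t-1}\big(h_v-h_{\pi_t(v)}\big)_+,\qquad\text{where }h_{\rm root}:=\gamma .
$$

This loss is convex and $1$-Lipschitz in the $\ell_\infty$ norm.

Let $w_b\in\mathbb R^c$ denote row $b$ of $w$. Setting $w_b$ equal to $\gamma$ along the path to $\omega_b$, and to $0$ elsewhere, gives zero loss and Frobenius norm at most $1/\sigma$. Thus

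$$
\min F\le\frac\sigma2\,dT\gamma^2=\frac\gamma{16T}.
$$

For any $w$, summing the losses along the path to $\omega_b$ gives

$$
F(w)\ge\frac1d\sum_{b=1}^d\Big[\frac{(\gamma-w_{b,\omega_b})_+}{2T}+\frac{\sigma d}2\|w_b\|_2^2\Big].
$$

Apply this to $\hat w$, and let $\mathcal L_b$ be the set of leaves with $\hat w_{b,\omega}>\gamma/2$. If $\omega_b\notin\mathcal L_b$, the first term in the bracket is at least $\gamma/(4T)$. If $|\mathcal L_b|>16T$, the second term is at least $\gamma/(4T)$. Apply Lemma A.5 to $\mathcal L_b$, replaced by the empty list when it is too long. It shows that one of these two cases occurs with probability at least $7/8$. Therefore

$$
\mathbb E[F(\hat w)-\min F]\ge\frac{7\gamma}{32T}-\frac\gamma{16T}\ge\frac\gamma{8T}=\frac1{64\sigma dT^3}\ge\frac1{192\,\sigma nT^2}.\qquad∎
$$

### A.5 Proof of Proposition 5

Let $s=\min\{R,m\}-1$, $k=\lfloor(m-1)/s\rfloor$ and $\lambda=Gs/(\Lambda\sqrt n)$. Then $ks\ge m/4$. For a point $p$, let $u_j(p)$ minimize

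$$
\ell_j(u)+r(u)+\tfrac\lambda2\|u-p\|^2
$$

over $u\in\mathcal W$, and let $\Psi(p)$ be the expected minimum value.

As an average of Moreau envelopes, $\Psi$ is convex and $\lambda$-smooth, with gradient $\mathbb E[\lambda(p-u_j(p))]$. Choosing $u=p$ shows that $\min_{\mathcal W}\Psi\le\min F$. By Lemma A.2 and the Efron–Stein inequality, $\lambda(p-u_j(p))$ has variance at most $2G^2/n$.

We use the following result of Lan (2012). Consider a convex $\lambda$-smooth function on a compact convex set of diameter at most $2\Lambda$, with unbiased gradient estimates of variance at most $V$. Then $s$ steps of accelerated SGD give expected error $O(\lambda\Lambda^2/s^2+\Lambda\sqrt{V/s})$.

Run this method on $\Psi$ over $\mathcal W$. In each step, average the gradient estimates of $k$ new machines, so that $V=2G^2/(nk)$. Let $\hat p$ be the result. In the last round, an unused machine $j$ sends $\hat w=u_j(\hat p)$. By Lemma A.2,

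$$
\mathbb EF(\hat w)-\min F\le\mathbb E\Psi(\hat p)-\min_{\mathcal W}\Psi+\frac{2G^2}{\lambda n}\lesssim\frac{G\Lambda}{s\sqrt n}+\frac{G\Lambda}{\sqrt{mn}}.
$$

Since $1/s\le2/R+2/m$, the claim follows. ∎
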